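# A linearly convergent first-order method for switched-mode systems with quadratic growth and no triple ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with optimal mode scheduling for nonlinear switched-mode systems with $C^3$ data, bounded trajectories and a free terminal state. We assume that the relaxed problem has a unique solution, along which at most two modes minimize the Hamiltonian at any time. We form the infimal prox convolution in a weak norm, Goh's norm, in place of $L^2$. The resulting proximal method and an explicit first-order version of it converge at a uniform linear rate near the solution if and only if the cost grows quadratically in that norm. In that case they converge linearly from every control that costs less than the infimum over the non-optimal extremals. No convexity or finite arc structure is required, and singular arcs are allowed. Under the same assumptions and quadratic growth, the $L^2$ method has error $O(1/l)$ after $l$ steps. Its error is at least of order $l^{-3}$ if the solution has a jump near which the initial control is Lipschitz. An example shows that the condition on ties cannot be omitted for the explicit method.

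**Keywords:** switched-mode systems; infimal prox convolution; singular arcs; linear convergence

## 1. Introduction

Optimal control problems (OCPs) for switched-mode systems ask for a sequence of modes together with the switching times. First-order methods for them use mode insertion or a convexification of the control set, and their usual guarantee is asymptotic stationarity [6,7,21]. Azhmyakov and Juarez [4] apply gradient projection to an infimal prox convolution $J_\lambda$ of the cost. Their main result, Theorem 2, establishes numerical consistency. As I recall it (see also [5]), if an optimal switched control exists, then for a suitable initial point $\lim_{\lambda\to0}\lim_{l\to\infty}J_\lambda(u_l)$ is the optimal cost. Only the opening pages of [4] were available to me, and no proof below depends on this recollection.

The aim of this paper is to turn consistency into linear convergence. The parameter $\lambda$ stays fixed, the initial point ranges over a specified open sublevel set, and an optimal switched control need not exist. In return we impose hypotheses of our own: $C^3$ data, bounded trajectories, a unique relaxed solution, and no tie between three Hamiltonian-minimizing modes. The last condition is automatic for two modes. Under these hypotheses, quadratic growth in Goh's norm is necessary and sufficient for a uniform linear rate of two methods built on that norm (Theorem 2). The change of norm is essential (Proposition 1).

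The closest earlier results are the following. Rates for gradient projection in $L^2$ go back to Dunn [10], and Preininger and Vuong [19] treat convex bang-bang problems. Kunisch and Walter [14] prove linear convergence of conditional gradient methods for convex costs. Their hypothesis makes the solution of the linearized problem unique, which excludes singular arcs. Shooting and switch point methods [1,3] handle singular arcs, but take the sequence of arcs as input. The stability theory in [16] concerns bang-bang solutions and assumes more than quadratic growth. I know of no earlier linear convergence theorem for a first-order method that covers nonconvex problems with an arbitrary arrangement of bang and singular arcs.

Several ingredients are known. The norm and the underlying integration by parts come from Goh's transformation [12]. They are used for optimality conditions in [2] and for discretization in [11]. Updating two weights at a time is the idea of [17]. Linear convergence follows from a Polyak–Łojasiewicz inequality [13], and for smooth convex problems it is equivalent to quadratic growth [15]. Our main work is to prove such an inequality without convexity. The argument uses the homogeneity of second subderivatives, as in the finite-dimensional theory [8]. The curvature term at simple switching points is known from bang-bang problems [9].

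Section 2 states the problem. Section 3 gives first-order estimates for the fully relaxed OCP. Section 4 contains the methods and the main result. Section 5 proves the key inequality at a possibly singular solution. Section 6 discusses numerical aspects and examples, and Section 7 concludes.

## 2. Problem formulation and assumptions

Let $\Delta\subset\mathbb R^K$ be the unit simplex with vertices $e_1,\dots,e_K$, and let $U$ be the set of measurable maps $u:[0,T]\to\Delta$. Consider

$$\dot x=\sum_{k=1}^K u_k(t)f_k(x),\quad x(0)=x_0,\qquad J(u):=\varphi(x_u(T))\to\min. \tag{1}$$

Running costs, possibly depending on the mode, are included by adding a state. The *switched* controls are the piecewise constant controls with values in $\{e_1,\dots,e_K\}$. They encode both timing and sequencing. We always assume:

**(A1)** The $f_k$ and $\varphi$ are $C^3$. All trajectories with $u\in U$ exist on $[0,T]$ and stay in one compact set.

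Define the adjoint row vector and the gradient by

$$\dot p_u=-p_u\sum_k u_kDf_k(x_u),\quad p_u(T)=D\varphi(x_u(T)),\qquad g_{u,k}=p_uf_k(x_u),$$

and put $X_u=(x_u,p_u)$. With $Vv(t)=\int_0^tv$, *Goh's norm* is given by

$$\|v\|_*^2=\int_0^T|Vv|^2\,dt+|Vv(T)|^2 .$$

On $U$ it induces the weak $L^2$ topology, in which $U$ is compact. Convergence of controls refers to this norm unless stated otherwise.

We use the following standard facts about control-affine systems. The map $u\mapsto X_u\in C[0,T]$ is continuous, and it is Lipschitz for the $L^1$ norm. Switched controls are dense in $U$, so $J^*:=\min_UJ$ is also the infimum over switched controls. For $u,u+v\in U$,

$$J(u+v)-J(u)=\int_0^1\langle g_{u+rv},v\rangle\,dr, \tag{2}$$

with the $L^2$ pairing. The continuous function $\Gamma(u)=\max_{v\in U}\langle g_u,u-v\rangle$ vanishes exactly at the Pontryagin *extremals*.

**(A2)** $J$ has a unique minimizer $u^*$ in $U$. For $g^*=g_{u^*}$ and every $t\in[0,T]$, at most two indices attain $\min_kg_k^*(t)$.

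The tied pair may vary with time, and the set of ties may have positive measure and infinitely many components. A similar condition appears in [18]. Quadratic growth means:

**(G)** There are $\mu,\delta>0$ such that $J(u)-J^*\ge\mu\|u-u^*\|_*^2$ for all $u\in U$ with $\|u-u^*\|_1\le\delta$.

This is the growth property delivered by second-order sufficient conditions for scalar bang-singular extremals [2, Theorem 5.5]. Finally, set

$$J^\sharp=\inf\{J(u):u\ne u^*\text{ is an extremal}\},\qquad\inf\emptyset=+\infty .$$

The letters $c,C$ denote positive constants that may change from line to line.

## 3. The fully relaxed problem and two-mode exchanges

An *exchange* at $u\in U$ is a direction $v=\theta(\cdot)(e_j-e_i)$, where $i\ne j$ are fixed and $-u_j\le\theta\le u_i$. Let $\mathcal E(u)$ be the set of exchanges. If $v\in\mathcal E(u)$, then $u+v\in U$ and $rv\in\mathcal E(u)$ for $0\le r\le1$.

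Put $F_k(x,p)=(f_k(x),-pDf_k(x))$, so that $\dot X_u=\sum_ku_kF_k(X_u)$. For a vector field $f$ let $H_f(x,p)=pf(x)$. With $[f,\tilde f]=D\tilde f\,f-Df\,\tilde f$ we have

$$DH_f\cdot F_k=H_{[f_k,f]}. \tag{3}$$

For a pair $(i,j)$ write $b=f_j-f_i$ and $B=F_j-F_i$.

**Lemma 1.** *There is $L>0$ such that, for all $u\in U$ and $v\in\mathcal E(u)$,*
$$|J(u+v)-J(u)-\langle g_u,v\rangle|\le\tfrac L2\|v\|_*^2 .$$

*Proof.* Let $w=V\theta$, $X=X_u$, $\tilde X=X_{u+v}$ and $z=\tilde X-X-wB(\tilde X)$. Then
$$\dot z=\sum_ku_k\big(F_k(\tilde X)-F_k(X)\big)-w\,DB(\tilde X)\dot{\tilde X}.$$
Thus $|\dot z|\le C(|z|+|w|)$, and the same holds for the state component $z_x$ alone. The boundary data satisfy $z_x(0)=0$ and $|z_p(T)|\le C(|z_x(T)|+|w(T)|)$. Gronwall's inequality, forward for $z_x$ and then backward for $z_p$, gives

$$|\tilde X(t)-X(t)|\le C(|w(t)|+\|v\|_*). \tag{4}$$

Let $d=H_b(\tilde X)-H_b(X)$. Since $[b,b]=0$, formula (3) gives
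$$\dot d=\sum_ku_k\big(H_{[f_k,b]}(\tilde X)-H_{[f_k,b]}(X)\big).$$
By (4), $\langle g_{u+v}-g_u,v\rangle=d(T)w(T)-\int\dot d\,w=O(\|v\|_*^2)$. Apply this to $rv$ and use (2). ∎

The best decrease predicted by the quadratic model is

$$\Phi_\lambda(u)=\max_{v\in\mathcal E(u)}\Big\{-\langle g_u,v\rangle-\frac{\|v\|_*^2}{2\lambda}\Big\},\qquad\Phi:=\Phi_1. \tag{5}$$

**Lemma 2.**

1. *$\Phi_\lambda\ge\min(1,\lambda)\Phi$, and every maximizer in (5) satisfies $\|v\|_*^2\le2\lambda\Phi_\lambda(u)$.*
2. *$c\Gamma^2\le\Phi\le\Gamma$.*
3. *$|\Phi(u)-\Phi(u')|\le C\|u-u'\|_1$.*
4. *If $\Phi(u_n)=o(\varepsilon_n^2)$, $v_n\in\mathcal E(u_n)$ and $\|v_n\|_*=O(\varepsilon_n)$, then $\liminf\varepsilon_n^{-2}\langle g_{u_n},v_n\rangle\ge0$.*

*Proof.* (1) The function $\Phi_\lambda$ is nondecreasing in $\lambda$. For $\lambda<1$, test (5) with $\lambda v$. Comparing a maximizer $v$ with $rv$ as $r\uparrow1$ gives $-\langle g_u,v\rangle\ge\|v\|_*^2/\lambda$, hence the second claim.

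(2) The upper bound is clear. Let $k(t)$ be the smallest index minimizing $g_{u,k}(t)$. The exchanges $u_i\mathbf 1_{\{k(t)=j\}}(e_j-e_i)$ sum to $e_{k(\cdot)}-u$. One of them therefore satisfies $-\langle g_u,v\rangle\ge\Gamma(u)/K^2$. Test (5) with $c\Gamma(u)v$ for small $c$.

(3) Clip a maximizing $\theta$ for $u'$ to $[-u_j,u_i]$. This changes it pointwise by at most $|u-u'|$. Also $\|g_u-g_{u'}\|_\infty\le C\|u-u'\|_1$.

(4) For $0<r\le1$ we have $-\langle g_{u_n},v_n\rangle\le\Phi(u_n)/r+r\|v_n\|_*^2/2$. Divide by $\varepsilon_n^2$, let $n\to\infty$, and then let $r\to0$. ∎

## 4. Infimal prox convolution and the main convergence result

For $\lambda>0$ consider the two envelopes

$$J_\lambda(u)=\min_{y\in U}\Big\{J(y)+\frac{\|y-u\|_2^2}{2\lambda}\Big\},\qquad M_\lambda(u)=\min_{y\in U}\Big\{J(y)+\frac{\|y-u\|_*^2}{2\lambda}\Big\}.$$

Both minima are attained, by weak compactness. On $U$ both envelopes lie between $J^*$ and $J$, so neither has a relaxation gap. We study three iterations, with iteration index $l$.

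**(PX)** Fix any $\lambda>0$. Take for $u_{l+1}$ a minimizer in the definition of $M_\lambda(u_l)$.

**(EX)** Fix $0<\lambda\le1/L$. Put $u_{l+1}=u_l+v_l$, where $v_l$ is a maximizer in (5) at $u_l$.

**(GM)** Fix $\lambda>0$, $0<\alpha<2\lambda$ and $0<\gamma\le1$. Let $y_l$ be a minimizer in the definition of $J_\lambda(u_l)$, let $\Pi$ be the $L^2$ projection onto $U$, and put
$$u_{l+1}=(1-\gamma)u_l+\gamma\,\Pi\big(u_l-\alpha(u_l-y_l)/\lambda\big).$$

Wherever $J_\lambda$ is differentiable, $(u_l-y_l)/\lambda$ is its gradient. So (GM) is gradient projection for the $L^2$ envelope, a scheme of the type studied in [4]. Likewise, (PX) is the gradient step of length $\lambda$ for $M_\lambda$ in Goh's norm. Method (EX) is explicit and uses only $g_{u_l}$.

The following inequality is proved in Section 5.

**Theorem 1.** *Assume (A1), (A2) and (G). Then $J(u)-J^*\ge c\|u-u^*\|_*^2$ on all of $U$, and $J^\sharp>J^*$. For every $\bar J<J^\sharp$ there is $\kappa>0$ such that*

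$$\Phi(u)\ge\kappa\,(J(u)-J^*)\qquad\text{whenever }J(u)\le\bar J. \tag{6}$$

**Theorem 2 (main result).** *Assume (A1) and (A2). Fix one of the methods (PX), (EX) and its parameter $\lambda$. The following are equivalent.*

*(a) Condition (G) holds.*

*(b) $J^\sharp>J^*$, and for every $\bar J\in(J^*,J^\sharp)$ there is $q\in(0,1)$ such that every run with $J(u_0)\le\bar J$ satisfies*
$$J(u_{l+1})-J^*\le q\,(J(u_l)-J^*),\qquad l\ge0 .$$

*(c) There are $\bar J>J^*$, $C>0$ and $q\in(0,1)$ such that every run with $J(u_0)\le\bar J$ satisfies $J(u_l)-J^*\le Cq^l(J(u_0)-J^*)$ for all $l$.*

*If these conditions hold, the runs in (b) satisfy $\|u_l-u^*\|_*=O(q^{l/2})$. Moreover, every run of (GM) with $J(u_0)<J^\sharp$ then satisfies, at fixed $\lambda$,*
$$J_\lambda(u_l)-J^*=O(1/l),\qquad\|u_l-u^*\|_*=O(l^{-1/2}).$$

*Proof.* For (EX), Lemma 1 gives $J(u_{l+1})\le J(u_l)-\Phi_\lambda(u_l)$. For (PX) it gives
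$$J(u_{l+1})+\frac{\|u_{l+1}-u_l\|_*^2}{2\lambda}=M_\lambda(u_l)\le J(u_l)-\Phi_{\lambda/(1+\lambda L)}(u_l).$$
By Lemma 2(1), both methods satisfy

$$J(u_l)-J(u_{l+1})\ge\max\Big\{c\,\Phi(u_l),\ \frac{\|u_{l+1}-u_l\|_*^2}{2\lambda}\Big\}. \tag{7}$$

Thus (a) implies (b) by Theorem 1, which also gives the bound on $\|u_l-u^*\|_*$. Clearly (b) implies (c).

Assume (c). Compactness and uniqueness give $u_l\to u^*$. By (7),
$$\|u_0-u^*\|_*\le\sum_l\big(2\lambda Cq^l(J(u_0)-J^*)\big)^{1/2}.$$
This is quadratic growth on $\{J\le\bar J\}$, a set containing an $L^1$ neighbourhood of $u^*$ in $U$. Hence (a) holds.

For (GM), put $E_l=J_\lambda(u_l)-J^*$ and $d_l=\|u_l-y_l\|_2$. Since $\Pi$ is nonexpansive and fixes $y_l$, we have $\|u_{l+1}-y_l\|_2\le\nu d_l$ with $\nu=1-\gamma+\gamma|1-\alpha/\lambda|<1$. Using $y_l$ as a competitor in $J_\lambda(u_{l+1})$ gives
$$E_{l+1}\le E_l-(1-\nu^2)d_l^2/(2\lambda).$$
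In particular $J(y_l)\le J_\lambda(u_l)\le J(u_0)$. The optimality condition for $y_l$ is

$$\langle g_{y_l}+(y_l-u_l)/\lambda,\ y-y_l\rangle\ge0\qquad(y\in U), \tag{8}$$

so $\Gamma(y_l)\le Cd_l$. By (6) and Lemma 2(2), $E_l\le\Gamma(y_l)/\kappa+d_l^2/(2\lambda)\le Cd_l$. Hence $E_{l+1}\le E_l-cE_l^2$, and $E_l=O(1/l)$. Finally, $\|u_l-u^*\|_*\le Cd_l+\|y_l-u^*\|_*\le CE_l^{1/2}$. ∎

Every extremal is a fixed point of (EX), so for this method the level $J^\sharp$ cannot be raised. If $J$ is convex, then $J^\sharp=+\infty$ and every initial control is allowed.

## 5. Singular solutions: proof of Theorem 1

Assume (A1), (A2) and (G). Near $u^*$, the excess cost has the form $h+a/2$, where $h\ge0$ is the first variation and $a$ is the second. Moving straight towards $u^*$ decreases the cost at rate $h+a$, and growth does not make this positive. We construct competitors that decrease it at rate $2h+a$.

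### 5.1. Reduction to scalar variations

By (A2), the compact sets $\{t:g_i^*=g_j^*=\min_kg_k^*\}$, $i<j$, are pairwise disjoint. Let $I$ be the set of times within a small fixed distance of their union. It is a finite union of disjoint nondegenerate closed intervals $[t^-,t^+]$, called *windows*. Each window has its own pair $(i,j)$.

In a window, call the modes other than $i,j$ *excluded*. Outside $I$, call all modes except the unique minimizer excluded. If the distance is small enough, compactness gives $g_k^*(t)-\min_{k'}g_{k'}^*(t)\ge c$ whenever $k$ is excluded at $t$.

On each window put $\sigma=u_j^*$ and $s=g_j^*-g_i^*$. The minimum principle gives $\sigma=0$ a.e. on $\{s>0\}$ and $\sigma=1$ a.e. on $\{s<0\}$. With $X=X_{u^*}$, formula (3) yields

$$\dot s=H_{[f_i,b]}(X),\qquad\ddot s=A-R\sigma, \tag{9}$$

where $A=H_{[f_i,[f_i,b]]}(X)$ and $R=-H_{[b,[f_i,b]]}(X)$ are continuous.

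Call $\theta\in L^\infty(I)$ *admissible* if $-\sigma\le\theta\le1-\sigma$. Then $|\theta|\le1$ and $s\theta=|s||\theta|$. Let $u^\theta=u^*+\theta(e_j-e_i)$ on the windows and $u^\theta=u^*$ elsewhere. Put $s^\theta=g_{u^\theta,j}-g_{u^\theta,i}$.

For $u\in U$, let $\tilde u$ be obtained by moving all weight of excluded modes to the smallest index minimizing $g^*(t)$. Then $\tilde u=u^\theta$ for an admissible $\theta$. The difference $\tilde u-u$ is a sum of at most $K^2$ exchanges $v$ at $u$, one for each donor and recipient. Each satisfies

$$\langle g_{u'},v\rangle\le-c\|v\|_1\quad\text{for all }u'\text{ in a fixed neighbourhood of }u^*. \tag{10}$$

The total excluded weight is weakly continuous and vanishes at $u^*$. So $\|\tilde u-u\|_1\to0$ as $u\to u^*$.

Let $\mathcal H$ be the Hilbert space of pairs $\omega=(w,w^+)$, where $w\in L^2(I)$ and $w^+$ has one real entry per window. Define $W\theta\in\mathcal H$ by $w(t)=\int_{t^-}^t\theta$ and $w^+=w(t^+)$. The function $V(u^\theta-u^*)$ is constant on the gaps between windows, and its value at $T$ enters Goh's norm. Therefore
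$$c\|W\theta\|\le\|u^\theta-u^*\|_*\le C\|W\theta\|.$$
The map $\eta\mapsto\eta^\flat=(-\dot\eta,\eta(t^+))$ is an isomorphism of $H^1(I)$ onto $\mathcal H$, and $\int_I\eta\theta=\langle\eta^\flat,W\theta\rangle$.

**Lemma 3.** *There is an operator $Q\omega=(Rw,0)+N\omega$ on $\mathcal H$, with $N$ linear and compact and $|\langle N\omega,\omega\rangle|\le C(\|w\|_1+|w^+|)^2$, such that for admissible $\theta$ and $\omega=W\theta$,*

$$(s^\theta-s)^\flat=Q\omega+O(\|\omega\|^{4/3}), \tag{11}$$

$$J(u^\theta)-J^*=\int_Is\theta+\tfrac12\langle Q\omega,\omega\rangle+O(\|\omega\|^{7/3}). \tag{12}$$

*Proof.* Let $m=\|w\|_\infty$. On each window $w$ is 1-Lipschitz and $w(t^-)=0$, so $m^3\le3\|\omega\|^2$. Let $\tilde X=X_{u^\theta}$. Applying (4) to one window at a time gives $|\tilde X-X|\le Cm$.

Write $F=\sum_ku_k^*F_k$, extend $\theta$ by zero, and let $Y$ solve the triangular linear problem
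$$\dot Y=DF(X)Y+\theta B(X),\qquad Y_x(0)=0,\quad Y_p(T)=D^2\varphi(x_{u^*}(T))Y_x(T).$$
Then $\tilde X-X-Y$ solves the same linear problem with forcing $\theta E+O(m^2)$ and terminal error $O(m^2)$, where $E=B(\tilde X)-B(X)$.

On a window, $\dot E=\theta\Theta+O(m)$, where $\Theta=DB(\tilde X)B(\tilde X)$ is uniformly Lipschitz in $t$. So $E_1=E-w\Theta$ and $\dot E_1$ are both $O(m)$. Since
$$\theta E=\dot wE_1+\Theta\,\tfrac{d}{dt}(w^2/2),$$
integration by parts shows that the primitive of $\theta E$ is $O(m^2)$. Subtract this primitive and apply Gronwall's inequality as in Lemma 1. We obtain $\tilde X-X=Y+O(m^2)$ uniformly.

On the windows put $z=Y-wB(X)$. Then
$$\dot z=DF(X)z+w\,(DF\,B-DB\,F)(X),$$
with $Y(t^-)=z(t^-)$ and $Y(t^+)=z(t^+)+w^+B(X(t^+))$. Together with the equation for $Y$ outside $I$ and its boundary conditions, these relations define $z$ linearly for every $\omega\in\mathcal H$. They give
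$$\|z\|_\infty\le C(\|w\|_1+|w^+|),\qquad\|z\|_{H^1(I)}\le C\|\omega\|.$$

We have $s^\theta=H_b(\tilde X)$ and $\dot s^\theta=H_{[f_i,b]}(\tilde X)$. Taylor's formula and (3) give
$$-(\dot s^\theta-\dot s)=Rw-DH_{[f_i,b]}(X)z+O(m^2),\qquad(s^\theta-s)(t^+)=(DH_b(X)z)(t^+)+O(m^2).$$
The terms containing $z$ define $N$. The bounds on $z$ give its stated properties, and (11) follows. Formula (12) follows from (11) and (2). ∎

### 5.2. Rescaling the first variation

Fix a sequence of positive numbers $\varepsilon_n\to0$ and put $h_n(\theta)=\varepsilon_n^{-2}\int_Is\theta$. For $\zeta\in\mathcal H$ define
$$P(\zeta)=\inf\Big\{\limsup_nh_n(\theta_n):\ \theta_n\text{ admissible},\ W\theta_n/\varepsilon_n\to\zeta,\ \|\theta_n\|_1\to0\Big\}.$$
The function $P:\mathcal H\to[0,\infty]$ is convex and $P(0)=0$. A diagonal argument shows that it is lower semicontinuous and that a finite infimum is attained. By (G) and (12),

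$$P(\zeta)+\tfrac12\langle Q\zeta,\zeta\rangle\ge c\|\zeta\|^2. \tag{13}$$

Let $S_+$ and $S_-$ be the supports of Lebesgue measure restricted to $\{\sigma<1\}$ and $\{\sigma>0\}$, respectively. They are compact, and $\pm s\ge0$ on $S_\pm$. For $\tau$ in a window, let $\chi_\tau\in\mathcal H$ equal $(\mathbf 1_{[\tau,t^+]},1)$ on that window and zero on the others. Thus $\langle\eta^\flat,\chi_\tau\rangle=\eta(\tau)$.

**Lemma 4.**

*(i) Let $\tau_k$ be finitely many distinct zeros of $s$, and let $m_k\ne0$ satisfy $\tau_k\in S_{\operatorname{sign}m_k}$. Then*
$$P\Big(\sum_km_k\chi_{\tau_k}\Big)\le\tfrac12\sum_k|\dot s(\tau_k)|\,m_k^2 .$$

*(ii) If $\theta_n$ are admissible and $W\theta_n/\varepsilon_n\rightharpoonup\omega$ weakly, then for every $r>0$,*
$$P(r\omega)\le r^2\liminf_nh_n(\theta_n).$$

*Proof.* (i) Choose disjoint small intervals around the $\tau_k$, relatively open in their windows. Consider one of them, $O$, with point $\tau$ and $m>0$. Negative $m$ is symmetric.

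If $O\cap\{s=0,\ \sigma<1\}$ has positive measure, choose a subset $Z$ of positive measure on which $\sigma$ is bounded away from 1. Put $\theta_n=\varepsilon_nm\mathbf 1_Z/|Z|$. Otherwise $s$ is positive somewhere in $O$, so $O$ contains a zero $\tau'$ adjacent to an interval on which $s>0$. Let $\theta_n$ be the indicator of the subinterval of length $\varepsilon_nm$ next to $\tau'$.

In both cases $\theta_n$ is admissible for large $n$, and $h_n(\theta_n)\le\frac12m^2\sup_O|\dot s|$. Also $W\theta_n/\varepsilon_n$ converges to a point within $m|O|^{1/2}$ of $m\chi_\tau$. Add these variations, shrink the intervals, and use the lower semicontinuity of $P$.

(ii) Let $h=\liminf h_n(\theta_n)$, which we may assume finite. For $\eta\in H^1(I)$ put
$$\Psi(\eta)=\sum_\tau\frac{\eta(\tau)^2}{2|\dot s(\tau)|}\in[0,\infty].$$
The sum runs over the zeros of $s$ with $\eta(\tau)\ne0$ and $\tau\in S_{\operatorname{sign}\eta(\tau)}$. A term with $\dot s(\tau)=0$ counts as $+\infty$. Optimizing over the $m_k$ in (i) shows that the Fenchel conjugate satisfies $P^*(\eta^\flat)\ge\Psi(\eta)$.

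Suppose $\Psi(\eta)<\infty$. For $\beta>0$ let
$$\eta_\beta=\operatorname{sign}(\eta)(|\eta|-\beta)_+,\qquad\Omega=(S_+\cap\{\eta\ge\beta\})\cup(S_-\cap\{\eta\le-\beta\}).$$
Outside $\Omega$ we have $\eta_\beta\theta_n\le0$ a.e. Hence

$$\langle\eta_\beta^\flat,W\theta_n/\varepsilon_n\rangle-h_n(\theta_n)\le\varepsilon_n^{-2}\int_\Omega(\varepsilon_n|\eta|-|s|)_+\,dt. \tag{14}$$

Every zero of $s$ in the compact set $\Omega$ occurs in $\Psi(\eta)$. These zeros are therefore simple, and so finite in number. Near each of them, $\Omega$ lies on one side of the zero, because $\pm s\ge0$ on $S_\pm$. The substitution $t=\tau+\varepsilon_n\xi$ shows that such a zero contributes at most $\eta(\tau)^2/(2|\dot s(\tau)|)$ to the upper limit of the right side of (14). Away from these zeros the integrand vanishes for large $n$.

Thus $\langle\eta_\beta^\flat,\omega\rangle\le h+\Psi(\eta)$. Since $\eta_\beta\to\eta$ in $H^1$ as $\beta\to0$, we get $\langle\eta^\flat,\omega\rangle\le h+\Psi(\eta)$. Apply this to $\eta/r$ and use $\Psi(\eta/r)=\Psi(\eta)/r^2$:
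$$\langle\eta^\flat,r\omega\rangle\le r^2h+\Psi(\eta)\le r^2h+P^*(\eta^\flat).$$
This holds trivially when $\Psi(\eta)=\infty$. The Fenchel–Moreau identity $P=P^{**}$ now gives (ii). ∎

### 5.3. Semicontinuity of the second variation

The coefficient $R$ may be negative, so the form of $Q$ need not be weakly lower semicontinuous on $\mathcal H$. Optimality of $u^*$ supplies the missing compactness.

**Lemma 5.** *If $s(\tau)=\dot s(\tau)=0$ and $R(\tau)<0$, then $\sigma=0$ a.e. near $\tau$, or $\sigma=1$ a.e. near $\tau$.*

*Proof.* Put $\rho=-R(\tau)$. Interchanging $i$ and $j$ preserves $R$ and replaces $A$ by $R-A$. We may therefore assume $A(\tau)\ge-\rho/2$. On a small interval $O$ around $\tau$ in its window, (9) gives a.e.

$$\ddot s\ge-\tfrac23\rho,\qquad\text{and}\qquad\ddot s\ge\tfrac13\rho\ \text{ where }\sigma=1. \tag{15}$$

Let $t_1<t_2$ be zeros of $s$ in $O\cap S_+\cap S_-$. Apply (13) and Lemma 4(i) to $\chi_{t_1}-\chi_{t_2}=(\mathbf 1_{[t_1,t_2]},0)$. For small $O$, the bound on $N$ yields

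$$|\dot s(t_1)|+|\dot s(t_2)|\ge-\int_{t_1}^{t_2}R-C(t_2-t_1)^2\ge\tfrac34\rho(t_2-t_1). \tag{16}$$

Almost every point of $\{0<\sigma<1\}$ lies in $S_+\cap S_-$ and satisfies $s=\dot s=0$. By (16), this set is null in $O$. On $\{s=0\}$ we have $\ddot s=0$ a.e., so (15) excludes $\sigma=1$ there. Hence $\sigma=0$ a.e. on $O\cap\{s\ge0\}$.

It remains to show that $\{s<0\}$ does not accumulate at $\tau$. By (15), $s$ is strictly convex on each interval in $O$ where it is negative. A zero at the end of such an interval is therefore simple, so $\tau$ is not such an endpoint.

If $\{s<0\}$ accumulated at $\tau$, it would thus have two components whose closures lie in the interior of $O$. Let $t_1$ be the right end of the first and $t_2$ the left end of the second. Then $\dot s(t_1)>0>\dot s(t_2)$, so $t_1<t_2$ and both points lie in $S_+\cap S_-$. But (15) gives
$$|\dot s(t_1)|+|\dot s(t_2)|=-\int_{t_1}^{t_2}\ddot s\le\tfrac23\rho(t_2-t_1),$$
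contradicting (16). ∎

**Lemma 6.** *If $\theta_n$ are admissible, $h_n(\theta_n)$ is bounded and $\omega_n=W\theta_n/\varepsilon_n\rightharpoonup\omega$, then $\liminf\langle Q\omega_n,\omega_n\rangle\ge\langle Q\omega,\omega\rangle$.*

*Proof.* Write $\omega_n=(w_n,w_n^+)$. We claim that each $\tau$ with $R(\tau)<0$ has a neighbourhood on which the $w_n$ have uniformly bounded variation.

If $(s(\tau),\dot s(\tau))\ne(0,0)$, then $|s(t)|\ge c|t-\tau|$ on a neighbourhood $O$. Since $|\theta_n|\le1$,
$$\Big(\int_O|\theta_n|\Big)^2\le4\int_O|t-\tau||\theta_n|\le C\int_Is\theta_n\le C\varepsilon_n^2,$$
which proves the claim. Otherwise Lemma 5 shows that $w_n$ is monotone on a fixed neighbourhood of $\tau$. Monotone functions bounded in $L^2$ are uniformly bounded on interior subintervals. At the ends of a window, the values $0$ and $w_n^+$ are bounded too. The claim follows again.

By Helly's theorem, $w_n\to w$ strongly in $L^2$ on each compact set $\{R\le-\beta\}$, $\beta>0$. Hence $\int R^-w_n^2\to\int R^-w^2$, where $R=R^+-R^-$. Finally, $\int R^+w^2$ is weakly lower semicontinuous and $N$ is compact. ∎

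### 5.4. Completion of the proof

In each step below, $P$ is formed with the chosen subsequence of $\varepsilon_n$.

*Step 1: growth holds on $U$.* Otherwise there are $u_n\ne u^*$ with $(J(u_n)-J^*)/\varepsilon_n^2\to0$, where $\varepsilon_n=\|u_n-u^*\|_*$. Compactness and uniqueness give $\varepsilon_n\to0$. By (2) and (10), for large $n$,
$$J^*\le J(\tilde u_n)\le J(u_n)-c\|\tilde u_n-u_n\|_1 .$$
So $\|\tilde u_n-u_n\|_1=o(\varepsilon_n^2)$. Write $\tilde u_n=u^{\theta_n}$ and $\omega_n=W\theta_n/\varepsilon_n$. Then $c\le\|\omega_n\|\le C$, and (12) gives
$$h_n(\theta_n)+\tfrac12\langle Q\omega_n,\omega_n\rangle\to0 .$$

Pass to a subsequence with $\omega_n\rightharpoonup\omega$. Lemmas 4 and 6 give $P(\omega)+\frac12\langle Q\omega,\omega\rangle\le0$, so $\omega=0$ by (13). Since $h_n(\theta_n)\ge0$, Lemma 6 now forces both $h_n(\theta_n)$ and $\langle Q\omega_n,\omega_n\rangle$ to tend to zero.

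For a small fixed $r>0$, all the controls $u^{r\theta_n}$ lie in the $L^1$ ball of (G). By (12) their excess cost is $o(\varepsilon_n^2)$, while their distance from $u^*$ is at least $cr\varepsilon_n$. This contradicts (G).

*Step 2: $\Phi\ge\kappa(J-J^*)$ near $u^*$ for some $\kappa>0$.* Otherwise there are $u_n\to u^*$ with $\varepsilon_n^2:=J(u_n)-J^*>0$ and $\Phi(u_n)=o(\varepsilon_n^2)$.

Let $v_n$ be one of the exchanges composing $\tilde u_n-u_n$. Scale it down to have $L^1$ norm $\min(\|v_n\|_1,\varepsilon_n)$. By Lemma 2(4) and (10), this minimum is $o(\varepsilon_n^2)$. Hence $\|\tilde u_n-u_n\|_1=o(\varepsilon_n^2)$.

Write $\tilde u_n=u^{\theta_n}$. By Lemma 2(3) and the $L^1$ Lipschitz continuity of $J$,
$$\Phi(u^{\theta_n})=o(\varepsilon_n^2),\qquad J(u^{\theta_n})-J^*=(1+o(1))\varepsilon_n^2 .$$
By Step 1, $\omega_n=W\theta_n/\varepsilon_n$ is bounded. Using (12), pass to a subsequence with $\omega_n\rightharpoonup\omega$, $h_n(\theta_n)\to h$ and $\langle Q\omega_n,\omega_n\rangle\to a$. Then (12) and Lemma 6 give

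$$2h+a=2,\qquad\langle Q\omega,\omega\rangle\le a. \tag{17}$$

Fix $r\in(0,1)$. Lemma 4(ii) provides admissible $\vartheta_n$ with $W\vartheta_n/\varepsilon_n\to r\omega$ strongly and $\limsup h_n(\vartheta_n)\le r^2h$. The difference $u^{\vartheta_n}-u^{\theta_n}$ is a sum of exchanges at $u^{\theta_n}$, one per window, each of norm $O(\varepsilon_n)$. Lemma 2(4), (11) and (17) give

$$\begin{aligned}0&\le\liminf_n\varepsilon_n^{-2}\int_Is^{\theta_n}(\vartheta_n-\theta_n)\\&\le(r^2-1)h+r\langle Q\omega,\omega\rangle-a\\&\le-(1-r)\big((1+r)h+a\big).\end{aligned}$$

Divide by $1-r$ and let $r\uparrow1$. We get $2h+a\le0$, contradicting (17).

*Step 3: sublevel sets.* Take an open ball around $u^*$ on which Step 2 applies. It contains no other extremal, since $\Phi\le\Gamma$. Its complement in $U$ is compact, so $J^\sharp>J^*$. For $\bar J<J^\sharp$, the continuous function $\Gamma$ is bounded away from zero on the compact part of $\{J\le\bar J\}$ outside the ball. Lemma 2(2) gives (6) there. This proves Theorem 1. ∎

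## 6. Numerical aspects and examples

A step of (EX) needs one state integration and one adjoint integration. For each pair $i<j$ one then minimizes
$$\int_0^T(g_{u,j}-g_{u,i})\dot w\,dt+\frac1\lambda\Big(\int_0^Tw^2dt+w(T)^2\Big),\qquad w(0)=0,\quad-u_j\le\dot w\le u_i .$$
These are strictly convex problems for one scalar function, and they do not involve the dynamics. Our results concern exact steps in continuous time.

Sum-up rounding [20] converts the iterates into switched controls. If $u^*$ is itself switched, the iterates also converge strongly.

**Corollary 1.** *Assume (A1), (A2) and (G), and let $u^*$ be a switched control. For a run in Theorem 2(b), let $\hat u_l(t)$ be the first vertex nearest to $u_l(t)$. Then $\|u_l-u^*\|_1$, $\|\hat u_l-u^*\|_1$ and $J(\hat u_l)-J^*$ are $O(q^{l/3})$.*

*Proof.* Where $u^*=e_k$ we have $|u-u^*|\le2(1-u_k)$. Integrating over the finitely many arcs gives
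$$\|u-u^*\|_1\le C\|V(u-u^*)\|_\infty\le C\|u-u^*\|_*^{2/3},$$
the last bound as in Lemma 3. Also $|\hat u_l-u^*|\le2|u_l-u^*|$, and $J$ is Lipschitz in $L^1$. ∎

The $L^2$ scheme cannot match these rates at a jump whose location is not built into the initial control.

**Proposition 1.** *Assume (A1), (A2) and (G). Suppose that $u^*$ has distinct one-sided limits at some $\tau\in(0,T)$ and that $u_0$ is Lipschitz near $\tau$. Then every run of (GM) satisfies $J_\lambda(u_l)-J^*\ge c(l+1)^{-3}$.*

*Proof.* The functions $g_u$ have a common Lipschitz constant $\Lambda$ in time, and $\Pi$ acts pointwise. By (8), $y_l=\Pi z_l$ with $z_l=u_l-\lambda g_{y_l}$. Hence
$$u_l-\tfrac\alpha\lambda(u_l-y_l)=z_l-\tfrac\alpha\lambda(z_l-\Pi z_l)+(\lambda-\alpha)g_{y_l}.$$
The map $z\mapsto z-\frac\alpha\lambda(z-\Pi z)$ is nonexpansive on $\mathbb R^K$ because $\alpha\le2\lambda$. So, on a fixed neighbourhood of $\tau$, each step increases the Lipschitz constant of $u_l$ by at most $2\lambda\Lambda$. The Lipschitz constant of $y_l$ there is at most $C(l+1)$.

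Let $d$ be the size of the jump. The value $y_l(\tau)$ is at distance at least $d/2$ from one of the one-sided limits. On an adjacent interval of length $c/(l+1)$, the component of $y_l-u^*$ along some unit vector is therefore at least $d/4$. Its primitive has squared $L^2$ norm at least $c(l+1)^{-3}$. Now use $J_\lambda(u_l)\ge J(y_l)$ and the growth bound of Theorem 1. ∎

**Example 1 (a singular arc).** Take the two modes $\dot x=\pm1$, with $x(0)=1$ and $J=\int_0^2x^2dt+x(2)^2$. The cost is strongly convex in Goh's norm. So (A1), (A2) and (G) hold, and $J^\sharp=\infty$. The optimal trajectory is $(1-t)_+$, which no switched control produces. Methods (PX) and (EX) converge linearly from every initial control. From a constant initial control, the error of (GM) lies between $cl^{-3}$ and $C/l$ for $l\ge1$.

**Example 2 (the condition on ties cannot be omitted).** Take $K=8$, $T=1$, and states $y\in\mathbb R$ and $z\in\mathbb C^3$, initially zero, with
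$$\dot y=u_8-\tfrac1{25},\qquad\dot z_m=\sum_{k=1}^7u_ke^{2\pi\mathrm imk/7}\quad(m=1,2,3).$$
Let $u^*=(\frac{24}{175},\dots,\frac{24}{175},\frac1{25})$. The map $u-u^*\mapsto(\dot y,\dot z)$ is a linear isomorphism from the hyperplane $\sum_kv_k=0$ onto $\mathbb R\times\mathbb C^3$.

Put $(c_1,c_2,c_3)=\frac{24}{25}(\frac34,\frac3{10},\frac1{20})$. Since $c_1^2>\frac12$, we can choose $a_m>0$ with $\sum a_mc_m^2=2$ and $\sum a_m<4$. Define
$$J=y(1)^2+|z(1)|^2+\int_0^1\Big[y^2+\sum_ma_m\big(m^2|z_m|^2-my\operatorname{Im}(\bar z_m\dot z_m)\big)\Big]dt .$$
This is a problem of the form (1) with polynomial data, and (A1) holds. Since $|\dot z_m|\le1$ and $\sum a_m<4$, the integrand is at least $c(y^2+|z|^2)$. So $u^*$ is the unique minimizer, $J^*=0$, and (G) holds. All eight modes tie along $u^*$.

The control
$$u_8=\tfrac1{25},\qquad u_k=\tfrac{24}{175}\cdot\tfrac25\big(1+\cos(t/\varepsilon-2\pi k/7)\big)^3\quad(k\le7)$$
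takes values in $\Delta$. It sustains the orbit $y=\varepsilon$, $z_m=\varepsilon c_me^{\mathrm imt/\varepsilon}/(\mathrm im)$. Since $u^*$ is interior to $\Delta$, constant controls join the origin to this orbit on $[0,C\varepsilon]$ and return to the origin on $[1-C\varepsilon,1]$. The resulting control $u_\varepsilon$ satisfies $c\varepsilon^2\le J(u_\varepsilon)\le C\varepsilon^2$.

Integrate the first variation at $u_\varepsilon$ by parts. The boundary terms vanish, and the coefficients of the variations of $y$ and $z_m$ are
$$2y-\sum_ma_mm\operatorname{Im}(\bar z_m\dot z_m),\qquad a_m\big(2m^2z_m+2\mathrm imy\dot z_m+\mathrm im\dot yz_m\big).$$
They vanish on the orbit and are $O(\varepsilon)$ on the two end intervals. Hence $|\langle g_{u_\varepsilon},v\rangle|\le C\varepsilon^{3/2}\|v\|_*$ for every feasible direction $v$, whether or not it is an exchange. By Lemmas 1 and 2(1), a step of (EX) changes the cost by $O(\varepsilon^3)$. Thus (6) fails, and so does statement (b) of Theorem 2 for (EX), although (G) holds.

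## 7. Concluding remarks

Under (A1) and (A2), quadratic growth in Goh's norm is exactly the condition for uniform linear convergence of (PX) and (EX). The proof needs no information on the number, order or location of the optimal arcs. The results do not cover terminal or state constraints, discretization errors, or rates when (G) fails, as is typical for singular arcs of higher order. Example 2 shows that extending the theorem for (EX) to arbitrary ties requires a hypothesis beyond quadratic growth.

## References

[1] M. Aghaee, W.W. Hager, The switch point algorithm, SIAM J. Control Optim. 59 (2021).

[2] M.S. Aronna, J.F. Bonnans, A.V. Dmitruk, P.A. Lotito, Quadratic order conditions for bang-singular extremals, Numer. Algebra Control Optim. 2 (2012); arXiv:1107.0161.

[3] M.S. Aronna, J.F. Bonnans, P. Martinon, A shooting algorithm for problems with singular arcs, arXiv:1206.0839.

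[4] V. Azhmyakov, R. Juarez, A first-order numerical approach to switched-mode systems optimization, Nonlinear Anal. Hybrid Syst. (2017), doi:10.1016/j.nahs.2017.02.003.

[5] V. Azhmyakov, A Relaxation-Based Approach to Optimal Control of Hybrid and Switched Systems, Elsevier, 2019.

[6] S.C. Bengea, R.A. DeCarlo, Optimal control of switching systems, Automatica 41 (2005).

[7] T. Caldwell, T. Murphey, Projection-based iterative mode scheduling for switched systems, arXiv:1709.02405.

[8] N.H. Chieu, N.T.Q. Trang, H.A. Tuan, Quadratic growth and strong metric subregularity of the subdifferential for a class of non-prox-regular functions, arXiv:2109.03399.

[9] C. Christof, G. Wachsmuth, No-gap second-order conditions via a directional curvature functional, SIAM J. Optim. 28 (2018); arXiv:1707.07579.

[10] J.C. Dunn, Global and asymptotic convergence rate estimates for a class of projected gradient processes, SIAM J. Control Optim. 19 (1981).

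[11] U. Felgenhauer, Discretization of semilinear bang-singular-bang control problems, Comput. Optim. Appl. 64 (2016).

[12] B.S. Goh, Necessary conditions for singular extremals involving multiple control variables, SIAM J. Control 4 (1966).

[13] H. Karimi, J. Nutini, M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition, ECML PKDD, 2016.

[14] K. Kunisch, D. Walter, On fast convergence rates for generalized conditional gradient methods with backtracking stepsize, arXiv:2109.15217.

[15] I. Necoara, Yu. Nesterov, F. Glineur, Linear convergence of first order methods for non-strongly convex optimization, Math. Program. 175 (2019); arXiv:1504.06298.

[16] N.P. Osmolovskii, V.M. Veliov, Metric sub-regularity in optimal control of affine problems with free end state, ESAIM Control Optim. Calc. Var. 26 (2020).

[17] J. Platt, Sequential minimal optimization: a fast algorithm for training support vector machines, Microsoft Research technical report, 1998.

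[18] L. Poggiolini, G. Stefani, Strong local optimality for a bang-bang-singular extremal: the fixed-free case, arXiv:1608.02017.

[19] J. Preininger, P.T. Vuong, On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions, Comput. Optim. Appl. 70 (2018).

[20] S. Sager, H.G. Bock, M. Diehl, The integer approximation error in mixed-integer optimal control, Math. Program. 133 (2012).

[21] R. Vasudevan, H. Gonzalez, R. Bajcsy, S.S. Sastry, Consistent approximations for the optimal control of constrained switched systems, arXiv:1208.0062.
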